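# Optimal Acceleration of Plug-and-Play Reconstruction with a Mismatched Proximal Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play proximal gradient descent (PnP-PGD) is often run with a denoiser that differs from the proximal map of the target prior. Xu, Li and Tang bounded its squared stationarity error by an $O(1/K)$ term plus a multiple of the mean squared mismatch. We show that the first term can be accelerated while the second is reduced to its smallest possible value. An inertial version of PnP-PGD, using one denoiser call per step and no function values, reaches mean gradient norm
$$L_H\mathsf d+O(K^{-4/7})$$
when the target denoiser has a Lipschitz Jacobian and the data term has a Lipschitz Hessian. Here $\mathsf d$ bounds the root-mean-square mismatch, and $L_H$ is the Lipschitz constant of the inverse target denoiser. The squared rate thus improves from $K^{-1}$ to $K^{-8/7}$. The result covers learned proximal networks with softplus activations. It allows an arbitrary deployed denoiser and any weight on the data term. More generally, we determine the rate for every modulus of continuity of the Jacobian. We prove that no deterministic method has a better rate, that the coefficient $L_H$ cannot be lowered, and that PnP-PGD itself does not attain the accelerated rate.

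## 1 Introduction

Plug-and-play (PnP) methods reconstruct an image by alternating a data-consistency step with a learned denoiser [1]. Gradient-step (GS) denoisers [2] and learned proximal networks (LPNs) [3] are proximal maps. With either of them, PnP-PGD descends an explicit, usually nonconvex, objective $F_\star=\eta f+R_\star$.

The denoiser available at reconstruction time is rarely that of the target prior. Following work on inexact proximal steps [4] and prior mismatch [5, 6], Xu, Li and Tang [7, Theorem 3.1] proved that, for $\eta L_f<1$,
$$
\frac1K\sum_{k=1}^K\|\nabla F_\star(x_k)\|^2\le \frac{16\Delta}{(1-\eta L_f)K}+\Big(2L_H^2+\frac{8L_H}{1-\eta L_f}\Big)\frac1K\sum_{k=1}^K d_k^2 . \tag{1}
$$
Here $\Delta$ is the initial objective gap and $d_k$ is the mismatch at step $k$. Tight analyses of proximal gradient descent are available for exact steps [8] and for relative errors [9], and relaxation widens the range of $\eta$ [10]. Sharper constants, however, cannot change the order $1/K$, which is the true worst-case order of PnP-PGD.

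With exact gradients and a Lipschitz Hessian, momentum attains the squared rate $K^{-8/7}$ [11–16]. Zhou [17] proved that this rate is optimal, and Renaud et al. [18] obtained it for regularization by denoising (RED) with an exact score. An inexact version [19] takes the errors to be of smaller order than the final accuracy. These results do not apply under mismatch, for three reasons. The errors are as large as the final accuracy and are controlled only on average. The PnP residual is in general not a gradient. Finally, $F_\star$ cannot be evaluated. Momentum is also known to accumulate oracle errors in convex optimization [20], so one might expect acceleration to raise the error floor.

We show that it need not. Table 1 compares our bound with the closest results.

| Work | Algorithm | Error model | Squared rate | Limiting coefficient of $\mathsf d^2$ |
|---|---|---|---|---|
| [2] | PnP-PGD | none | $K^{-1}$ | – |
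| [12, 13] | restarted momentum | none | $K^{-8/7}$ | – |
| [18] | inertial RED | none | $K^{-8/7}$ | – |
| [7] | PnP-PGD, $\eta L_f<1$ | mean square | $K^{-1}$ | $2L_H^2+\frac{8L_H}{1-\eta L_f}$ |
| This paper | inertial PnP-PGD, any $\eta$ | mean square | $K^{-8/7}$, optimal | $L_H^2$, optimal |

*Table 1: Bounds on the best squared stationarity error. The rates $K^{-8/7}$ assume Lipschitz Hessians.*

The paper makes three contributions.

- **Acceleration at the optimal floor.** Theorem 3.1 bounds the mean gradient norm by $L_H\mathsf d+C\varepsilon_K$, where $\varepsilon_K$ is determined by the modulus of continuity of the target Jacobian. A doubling rule removes the need to know $\mathsf d$.
- **Structured denoisers.** The accelerated rate holds for every softplus LPN with a least-squares data term. For such data terms we also give a bound that needs no invertibility of the target denoiser.
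- **Matching lower bounds.** Theorem 4.1 shows that $\varepsilon_K$ and $L_H$ are both optimal, and that the algorithm must be changed to obtain the faster rate.

## 2 Background and Problem Setup

**Inverse Problems.** We seek stationary points of $F_\star=\eta f+R_\star$ on $\mathbb R^n$, where $\eta>0$. The main example of a data term is $f(x)=\frac12\|Ax-y\|^2$.

**Plug-and-Play Denoisers.** Write $z(x)=x-\eta\nabla f(x)$. PnP-PGD iterates $x\mapsto\widehat{\mathsf D}(z(x))$, where the deployed denoiser $\widehat{\mathsf D}:\mathbb R^n\to\mathbb R^n$ is an arbitrary map.

### 2.1 Structured Proximal Denoisers

In both families treated in [7], the target denoiser is the gradient of a convex potential. We therefore take a convex $\Psi\in C^2(\mathbb R^n)$, with conjugate $\Psi^*$, and set
$$
\mathsf D_\star=\nabla\Psi=\operatorname{prox}_{R_\star},\qquad R_\star=\Psi^*-\tfrac12\|\cdot\|^2 .
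$$
The target update and its residual are
$$
T(x)=\mathsf D_\star(z(x)),\qquad r(x)=x-T(x).
$$
As in [7], the mismatch at an iterate $x_k$ is
$$
\xi_k=\widehat{\mathsf D}(z(x_k))-\mathsf D_\star(z(x_k)),\qquad d_k=\|\xi_k\| .
$$

## 3 Theory

We first identify the residual with a gradient in a variable metric. We then prove that friction, on average, cannot amplify the mismatch. Finally, we show that averaging the iterates cancels the inertial part of the gradient.

### 3.1 Target Objective and Basic Assumptions

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. It may jump at $0$. Every modulus satisfies
$$
\omega(ct)\le\max\{1,c\}\,\omega(t)\qquad(c,t\ge0). \tag{2}
$$
A map $H$ *has modulus* $\rho\omega$ if $\|H(x)-H(x')\|\le\rho\,\omega(\|x-x'\|)$ for all $x,x'$.

**Assumption 3.1 (Smooth data term and finite gap).** The function $f$ is $C^2$ with $\|\nabla^2f\|\le L_f$, and $F_\star(x_0)-\inf F_\star\le\Delta<\infty$.

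**Assumption 3.2 (Target regularity).** For some $0<\mu\le L_H$, we have $L_H^{-1}I\preceq\nabla^2\Psi\preceq\mu^{-1}I$.

**Assumption 3.3 (Continuity of curvature).** The maps $\nabla^2\Psi$ and $\eta\nabla^2f$ have modulus $\rho\omega$.

The constant $L_H$ is the smoothness constant of the proximal subproblem, as in (1). Beyond the abstract setting of [7], we require twice differentiability, a Lipschitz target denoiser, and Assumption 3.3. The last of these follows from the first two assumptions when $\omega(t)=1$ for $t>0$. We drop the condition $\eta L_f<1$.

For $K\ge1$, let $\sigma_K\in(0,1]$ be the unique solution of $K\sigma^2\omega(\sigma)^{3/2}=1$. Define
$$
\theta_K=\omega(\sigma_K)^{1/2},\qquad \varepsilon_K=\sigma_K\,\omega(\sigma_K).
$$
Then
$$
\theta_K\le1,\qquad \varepsilon_K=\sigma_K\theta_K^2,\qquad K\sigma_K^2\theta_K^3=1,\qquad K\varepsilon_K^2=\theta_K. \tag{3}
$$
For $\omega(t)=t$, these give $\theta_K=K^{-1/7}$ and $\varepsilon_K=K^{-4/7}$.

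### 3.2 Proximal Mismatch as a Perturbed Gradient Step

Set
$$
L=L_H+\eta L_f,\qquad \varrho=\rho\Big(1+L_H^2\max\{1,L_H\}\max\Big\{1,\frac{1+\eta L_f}{\mu}\Big\}\Big).
$$

**Lemma 3.1 (The residual is a gradient in a variable metric).** *Under Assumptions 3.1–3.3, $F_\star$ is $C^2$, and there are symmetric matrices $P(x)$ such that:*

1. *$\nabla F_\star(x)=P(x)r(x)$ and $\mu I\preceq P(x)\preceq L_HI$;*
2. *$\nabla^2F_\star\preceq LI$;*
3. *$P$ and $\nabla^2F_\star$ have modulus $\varrho\omega$.*

*Proof.* See Appendix A.1.

The matrix $P$ depends on the unknown target and appears only in the analysis.

**Algorithm 1 (Inertial PnP-PGD).** The inputs are $x_0$, a horizon $K$, and a friction $\theta\in(0,1]$. Set $s=\mu/(4L)$ and $q_0=0$. For $k=0,\dots,K-1$, compute
$$
v_k=s\big(\widehat{\mathsf D}(z(x_k))-x_k\big),\qquad p_k=(1-\theta)q_k+v_k,
$$
and update
$$
(x_{k+1},q_{k+1})=
\begin{cases}
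(x_k+p_k,\ p_k)&\text{if }\varrho\,\omega(\|p_k\|)\le\mu\theta/8\quad\text{(inertial step)},\\
(x_k+v_k,\ 0)&\text{otherwise}\quad\text{(reset)}.
\end{cases}
$$
Let $N=\lceil1/\theta_K\rceil$ if $\theta<1$, and $N=1$ if $\theta=1$. With $x_j=x_0$ for $j<0$, return
$$
\bar x_k=\frac1N\sum_{j=k-N+1}^{k}x_j,\qquad k=0,\dots,K-1 .
$$

For $\theta=1$ this is PnP-PGD with relaxation $s$. For any run, define
$$
G=\frac1K\sum_{k<K}\|\nabla F_\star(\bar x_k)\|,\qquad
\bar d^{\,2}=\frac1K\sum_{k<K}d_k^2,\qquad
V^2=\frac1K\sum_{k<K}\|p_k\|^2 .
$$
The speed $V$ is observable.

### 3.3 Convergence Analysis

Assumptions 3.1–3.3 are in force throughout this subsection. Put $\beta=1-\theta$, $a=1/(1+\beta)$ and $b=\beta a$, so that $a+b=1$ and $b\le\frac12$. Define
$$
w_k=\begin{cases}ap_k+bq_k&\text{on an inertial step},\\ v_k+bq_k&\text{on a reset},\end{cases}
\qquad e_k=\xi_k-\frac\theta s\,w_k .
$$
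The vector $e_k$ is the mismatch minus the friction force. The key estimate bounds it with a coefficient of $\bar d^{\,2}$ that does not depend on the momentum.

**Lemma 3.2 (Friction does not amplify mismatch).** *Every run satisfies*
$$
\frac1K\sum_{k<K}\|P(x_k)e_k\|^2+\frac{\mu L_H\theta^2}{4s^2}V^2\le B^2:=L_H^2\bar d^{\,2}+\frac{2L_H\theta\Delta}{sK}. \tag{4}
$$

*Proof.* See Appendix A.2.

**Lemma 3.3 (Stationarity of the averages).** *Every run satisfies*
$$
G\le B+\frac{2L_HV}{sN}+\frac{32L_H\varrho}{s\mu\theta}V\omega(V)+8\varrho NV\omega(NV)+\frac{N\sqrt{L\Delta}}{K}. \tag{5}
$$
*If $\theta=1$, then $G^2\le\frac1K\sum_{k<K}\|\nabla F_\star(x_k)\|^2\le B^2$.*

*Proof.* See Appendix A.3.

**Theorem 3.1 (Accelerated convergence under proximal mismatch).** *Let Assumptions 3.1–3.3 hold. There is a constant $C$, depending only on $\mu,L_H,L,\varrho,\Delta$, such that the following statements hold for every $K\ge1$ and every $\widehat{\mathsf D}$.*

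*(a) Known mismatch level. Given $\mathsf d\ge0$, run Algorithm 1 with $\theta=\min\{1,\theta_K(1+\mathsf d/\varepsilon_K)\}$. If $\bar d\le\mathsf d$, then*
$$
\frac1K\sum_{k<K}\|\nabla F_\star(\bar x_k)\|\le L_H\mathsf d+C\varepsilon_K. \tag{6}
$$

*(b) Unknown mismatch level. Run Algorithm 1 from $x_0$ with $\theta=\min\{1,2^j\theta_K\}$ for $j=0,1,\dots$. Stop after the first run with $\theta=1$ or $V\le\varepsilon_K/\theta_K$. Let $\mathsf d$ be the largest value of $\bar d$ among these runs. Then the last run satisfies (6), and there are at most $C+\log_2(1+\mathsf d/\varepsilon_K)$ runs.*

*(c) Square-summable mismatch. If the iteration is continued indefinitely with fixed $\theta$, and $\sum_kd_k^2<\infty$, then $\nabla F_\star(x_k)\to0$.*

*Proof.* See Appendix A.4.

The bound (6) concerns the mean of the norms, and hence also the best returned point. The mean of their squares cannot be $o(1/K)$, since $\bar x_0=x_0$ alone contributes $\|\nabla F_\star(x_0)\|^2/K$.

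**Corollary 3.1 (Explicit rates).** *In Theorem 3.1(a) or (b), for every $\delta>0$,*
$$
\min_{k<K}\|\nabla F_\star(\bar x_k)\|^2\le(1+\delta)L_H^2\mathsf d^2+(1+\delta^{-1})C^2\varepsilon_K^2 .
$$
*The rate is as follows.*

- *If $\omega(t)=1$ for $t>0$, then $\varepsilon_K^2=K^{-1}$.*
- *If $\omega(0+)=0$, then $\varepsilon_K^2=o(K^{-1})$.*
- *If $\omega(t)=t^\nu$ with $0<\nu\le1$, then $\varepsilon_K^2=K^{-(4+4\nu)/(4+3\nu)}$.*

*Proof.* Square (6) and apply Young's inequality. The rates follow from (3). In the second case, $\sigma_K\to0$ forces $K\varepsilon_K^2=\theta_K\to0$. ∎

For Lipschitz Hessians, any accuracy $\epsilon>L_H\mathsf d$ is therefore reached with $O(1+(\epsilon-L_H\mathsf d)^{-7/4})$ denoiser calls. The Hölder exponent agrees with the one that Marumo and Takeda [14] obtained using exact gradients and function values.

### 3.4 Structured Proximal-Denoiser Realizations

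**Learned Proximal Networks.** Here $\Psi=\psi+\frac\alpha2\|\cdot\|^2$, with $\psi$ an input-convex network. Suppose that the activation has bounded first and second derivatives, and that its second derivative has modulus a multiple of $\omega$. Then the conditions on $\Psi$ in Assumptions 3.2 and 3.3 hold globally, with $L_H=1/\alpha$ (Appendix B.1). Softplus satisfies this with $\omega(t)=t$. Thus the squared rate $K^{-8/7}$ holds for every softplus LPN with a least-squares data term and $F_\star$ bounded below.

**Gradient-Step Denoisers.** Here $\Psi=\frac12\|\cdot\|^2-g$, with $g\in C^2(\mathbb R^n)$ and $\|\nabla^2g\|\le L_0<1$. Assumption 3.2 holds with $L_H=1/(1-L_0)$ and $\mu=1/(1+L_0)$. The accelerated rate requires in addition that $\nabla^2g$ be Lipschitz.

**Least-Squares Data Terms.** In general, $s$ and $C$ depend on the conditioning of the target denoiser. For least squares, this dependence can be removed by measuring stationarity after one target step.

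**Corollary 3.2 (Targets without an inverse).** *Let $f(x)=\frac12\|Ax-y\|^2$ with $\eta\|A\|^2<1$. Put $Q=I-\eta A^\top A$ and $\|p\|_Q^2=\langle p,Qp\rangle$. Suppose only that Assumptions 3.1 and 3.3 hold. Run Algorithm 1 with $\mu=L=1$ and $\varrho=\rho$, measuring $p_k$ in $\|\cdot\|_Q$. Then Theorem 3.1(a) and (b) hold with (6) replaced by*
$$
\frac1K\sum_{k<K}\operatorname{dist}\big(0,\partial F_\star(T(\bar x_k))\big)\le\frac1K\sum_{k<K}\|\bar x_k-T(\bar x_k)\|_Q\le\mathsf d+C\varepsilon_K ,
$$
*where $C$ depends only on $\rho$ and $\Delta$.*

*Proof.* See Appendix B.2.

## 4 Lower Bounds

Fix a modulus $\omega$, and let $f=0$ and $x_0=0$. Call a target *admissible* if it satisfies Assumptions 3.1–3.3 with $L_H=2$, $\mu=2/3$, $\rho=1$ and $\Delta=1$.

**Theorem 4.1 (Optimality).** *There is an absolute constant $c>0$ such that the following statements hold for every $K\ge1$.*

*(a) The rate. Consider any deterministic method that makes at most $K$ denoiser calls and returns at most $K$ points. There is an admissible target, in some dimension, for which every returned point satisfies $\|\nabla F_\star\|\ge c\varepsilon_K$, even with $\widehat{\mathsf D}=\mathsf D_\star$.*

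*(b) The floor. For every $L_H>1$ and $\mathsf d\ge0$, there are two affine targets with this $L_H$ that satisfy the assumptions, and one $\widehat{\mathsf D}$ with mismatch $\mathsf d$ to both at every point. Every finite list of points has mean gradient norm at least $L_H\mathsf d$ for one of the two targets.*

*(c) PnP-PGD. There is an admissible target on $\mathbb R$ for which exact PnP-PGD has $\|\nabla F_\star\|\ge cK^{-1/2}$ throughout the convex hull of $x_0,\dots,x_K$.*

*Proof.* See Appendix A.5.

For admissible targets and uniform mismatch at most $\mathsf d\le\frac12$, the deterministic minimax value of $G$ therefore lies between $\max\{L_H\mathsf d,\,c\varepsilon_K\}$ and $L_H\mathsf d+C\varepsilon_K$.

For $\omega(t)=t$, part (a) is Zhou's lower bound [17] transferred to denoisers. Our construction is a simplified version of his block chain, calibrated to an arbitrary modulus. It uses the zero-chain and resisting-oracle arguments of Carmon et al. [21]. Part (c) adapts the familiar slow example for gradient descent; compare [22].

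## 5 Conclusion

Proximal mismatch limits the attainable stationarity to $L_H\mathsf d$, but it does not prevent acceleration toward that limit. Inertial PnP-PGD attains this floor at the optimal deterministic rate for every modulus of continuity of the target Jacobian.

Our results are theoretical, and we have not tested the method on images. With exact gradients and Lipschitz third derivatives, the squared rate improves further to $K^{-6/5}$, up to logarithms [11, 17]. We leave open whether that rate is compatible with the floor $L_H\mathsf d$.

## A Proofs

Write $g_k=\nabla F_\star(x_k)$, $P_k=P(x_k)$ and $r_k=r(x_k)$. Let $\langle u,u'\rangle_k=\langle u,P_ku'\rangle$, with associated norm $\|\cdot\|_k$. Then
$$
g_k=P_kr_k,\qquad sr_k=s\xi_k-v_k=s\xi_k+\beta q_k-p_k. \tag{7}
$$
Sections A.2–A.4 use only Lemma 3.1, the gap bound $\Delta$, the inequality $L\ge\mu$, and $\|\xi_k\|\le d_k$. They are valid for any inner product on $\mathbb R^n$.

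The trapezoidal and Jensen-type estimates below follow Marumo and Takeda [13, 14]. The use of weak friction with averaging follows [12, 15].

### A.1 Proof of Lemma 3.1

By Assumption 3.2, $\nabla\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^n$. Its inverse is $\nabla\Psi^*$, and
$$
\nabla^2\Psi^*(x)=\big[\nabla^2\Psi(\nabla\Psi^*(x))\big]^{-1},\qquad \mu I\preceq\nabla^2\Psi^*\preceq L_HI .
$$
Since $\nabla\Psi^*(T(x))=z(x)$, we have
$$
\nabla F_\star(x)=\nabla\Psi^*(x)-z(x)=\nabla\Psi^*(x)-\nabla\Psi^*(T(x))=P(x)r(x),
$$
where
$$
P(x)=\int_0^1\nabla^2\Psi^*\big(tx+(1-t)T(x)\big)\,dt .
$$
This proves item 1. Item 2 follows from $\nabla^2F_\star=\nabla^2\Psi^*-I+\eta\nabla^2f$.

The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ and (2) show that $\nabla^2\Psi^*$ has modulus $\rho L_H^2\max\{1,L_H\}\,\omega$. The map $T$ is $(1+\eta L_f)/\mu$-Lipschitz. A second application of (2) gives item 3. ∎

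### A.2 Proof of Lemma 3.2

Define
$$
\mathcal E_k=F_\star(x_k)-b\langle g_k,q_k\rangle+\frac\beta{2s}\|q_k\|_k^2 .
$$
Then $\mathcal E_0=F_\star(x_0)$. By Lemma 3.1(2), $b^2\le\beta$ and $sL\le\mu$,
$$
\mathcal E_k\ge F_\star(x_k-bq_k)-\frac{Lb^2}2\|q_k\|^2+\frac{\beta\mu}{2s}\|q_k\|^2\ge\inf F_\star. \tag{8}
$$
We claim that every step satisfies
$$
s(\mathcal E_{k+1}-\mathcal E_k)\le s\langle\xi_k,w_k\rangle_k-\frac\theta2\|w_k\|_k^2-\frac{\mu\theta}8\|p_k\|^2. \tag{9}
$$
In proving (9), we omit the index $k$ on vectors other than gradients and iterates.

**Inertial step.** Let $h(t)=\langle p,\nabla^2F_\star(x_k+tp)p\rangle$. Taylor's formula gives
$$
I:=F_\star(x_{k+1})-F_\star(x_k)-a\langle g_k,p\rangle-b\langle g_{k+1},p\rangle=\int_0^1(a-t)h(t)\,dt .
$$
We have $a-t=\theta a(1-t)+b(1-2t)$, and $1-2t$ has integral zero. Subtracting $h(0)$ in the second term yields
$$
I\le\frac{\theta L}2\|p\|^2+\frac\varrho4\,\omega(\|p\|)\|p\|^2 .
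$$
Now use Lemma 3.1(3), $sL=\mu/4$, $s\le1$, and the test in Algorithm 1:
$$
\mathcal R:=sI+\frac\beta2\big(\|p\|_{k+1}^2-\|p\|_k^2\big)\le\Big(\frac{\mu\theta}8+\frac34\varrho\,\omega(\|p\|)\Big)\|p\|^2\le\frac{\mu\theta}4\|p\|^2 .
$$
Since $w=a(p+\beta q)$, equation (7) gives
$$
s\langle g_k,w\rangle=s\langle\xi,w\rangle_k+a\beta^2\|q\|_k^2-a\|p\|_k^2 .
$$
Using $\frac\beta2-a\beta^2=\frac{\theta b}2$ and $a-\frac\beta2=\frac\theta2(1+a)$, we obtain
$$
\begin{aligned}
s(\mathcal E_{k+1}-\mathcal E_k)
&=s\langle g_k,w\rangle+\frac\beta2\big(\|p\|_k^2-\|q\|_k^2\big)+\mathcal R\\
&=s\langle\xi,w\rangle_k-\frac\theta2\big(a\|p\|_k^2+b\|q\|_k^2\big)-\frac\theta2\|p\|_k^2+\mathcal R .
\end{aligned}
$$
Convexity gives $\|w\|_k^2\le a\|p\|_k^2+b\|q\|_k^2$. Together with $\|p\|_k^2\ge\mu\|p\|^2$, this proves (9).

**Reset.** Here $\mathcal E_{k+1}=F_\star(x_k+v)$ and $w=v+bq$. By Lemma 3.1(2) and (7),
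$$
s(\mathcal E_{k+1}-\mathcal E_k)\le\langle s\xi-v,w\rangle_k+\frac18\|v\|_k^2-\frac\beta2\|q\|_k^2 .
$$
Substitute $2\langle v,w\rangle_k=\|v\|_k^2+\|w\|_k^2-b^2\|q\|_k^2$. Since $b^2\le\beta/4$, we have $\beta-b^2\ge\frac34\beta^2$. Hence
$$
s(\mathcal E_{k+1}-\mathcal E_k)\le s\langle\xi,w\rangle_k-\frac12\|w\|_k^2-\frac38\big(\|v\|_k^2+\beta^2\|q\|_k^2\big).
$$
The last parenthesis is at least $\frac12\|p\|_k^2$, and $\theta\le1$. Thus (9) holds again.

**Summation.** The definition of $e_k$ gives the identity
$$
s\langle\xi_k,w_k\rangle_k-\frac\theta2\|w_k\|_k^2=\frac{s^2}{2\theta}\big(\|\xi_k\|_k^2-\|e_k\|_k^2\big).
$$
Summing (9) and using (8), we find
$$
\sum_{k<K}\|e_k\|_k^2+\frac{\mu\theta^2}{4s^2}\sum_{k<K}\|p_k\|^2\le\sum_{k<K}\|\xi_k\|_k^2+\frac{2\theta\Delta}s .
$$
Multiply by $L_H/K$. The inequalities $\|P_ke_k\|^2\le L_H\|e_k\|_k^2$ and $\|\xi_k\|_k^2\le L_Hd_k^2$ give (4). ∎

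### A.3 Proof of Lemma 3.3

We start with two observations. First, if $t_k\ge0$ and $\frac1K\sum_{k<K} t_k^2\le U^2$, then
$$
\frac1K\sum_{k<K}t_k\omega(t_k)\le2U\omega(U). \tag{10}
$$
Indeed, for $U>0$, (2) gives $t\omega(t)\le\omega(U)(t+t^2/U)$. The case $U=0$ is trivial.

Second, on a reset we have $\|q_k\|\le\|p_k\|$, because $q_k$ is zero or has passed the test that $p_k$ fails. Consequently every step satisfies $\|x_{k+1}-x_k\|\le2\|p_k\|$.

**Decomposition of the gradient.** Substitute $s\xi_k=se_k+\theta w_k$ into (7). The identities $1-\theta a=2b=\theta b+\beta$ give
$$
sr_k=
\begin{cases}
se_k+2b(q_k-p_k)&\text{on an inertial step},\\
se_k+2bq_k-\beta(p_k+\theta q_k)&\text{on a reset}.
\end{cases}
$$
With $m_k=P_kq_k$, it follows that
$$
sg_k=sP_ke_k+2b(m_k-m_{k+1})+\zeta_k. \tag{11}
$$
Here $\zeta_k=2b(P_{k+1}-P_k)p_k$ on an inertial step, and $\zeta_k=-\beta P_k(p_k+\theta q_k)$ on a reset.

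If $\theta=1$, then $\beta=b=0$ and $g_k=P_ke_k$. The last assertion of the lemma then follows from (4).

In general, $\|\zeta_k\|\le\varrho\|p_k\|\omega(\|p_k\|)$ on an inertial step. On a reset, $\|\zeta_k\|\le2L_H\|p_k\|$ and $1<8\varrho\,\omega(\|p_k\|)/(\mu\theta)$. In both cases,
$$
\|\zeta_k\|\le\frac{16L_H\varrho}{\mu\theta}\|p_k\|\,\omega(\|p_k\|). \tag{12}
$$

**Averaging the gradients.** For $j<0$, put $g_j=g_0$ and $m_j=p_j=0$. Let $\bar g_k=\frac1N\sum_{j=k-N+1}^kg_j$. We bound $\frac1K\sum_{k<K}\|\bar g_k\|$ by summing (11) over the nonnegative indices of each window. Each such index belongs to at most $N$ windows.

- The terms $P_je_j$ contribute at most $B$, by (4) and the Cauchy–Schwarz inequality.
- The terms $m_j-m_{j+1}$ telescope to $m_{k-N+1}-m_{k+1}$. Since $2b\le1$ and $\|m_{j+1}\|\le L_H\|p_j\|$, they contribute at most $2L_HV/(sN)$.
- The terms $\zeta_j$ contribute at most $32L_H\varrho V\omega(V)/(s\mu\theta)$, by (10) and (12).
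- The negative indices contribute at most $(N-1)\|g_0\|/(2K)\le N\sqrt{L\Delta}/K$. Here $\|g_0\|^2\le2L\Delta$ follows from Lemma 3.1(2).

**Passing to the averaged point.** The points in window $k$ have diameter at most
$$
\ell_k=2\sum_{j=k-N+1}^{k-1}\|p_j\|,\qquad\text{and}\qquad\frac1K\sum_{k<K}\ell_k^2\le(2NV)^2 .
$$
Expand $\nabla F_\star$ to first order at $\bar x_k$. The linear terms average to zero over the window, so
$$
\|\nabla F_\star(\bar x_k)-\bar g_k\|\le\varrho\,\ell_k\omega(\ell_k).
$$
By (10) and (2), the mean of these errors is at most $8\varrho NV\omega(NV)$. Adding the five contributions proves (5). ∎

### A.4 Proof of Theorem 3.1

The constants $c_i$ below depend only on $\mu,L_H,L,\varrho,\Delta$. Consider a run with $\bar d\le\mathsf d$ and
$$
\theta_K\le\theta\le c_1\theta_K(1+\mathsf d/\varepsilon_K). \tag{13}
$$
By (3), $\theta/K\le c_1(\varepsilon_K^2+\mathsf d\,\varepsilon_K)$. With $c_2=2c_1L_H\Delta/s$, we obtain
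$$
B\le\sqrt{L_H^2\mathsf d^2+c_2\mathsf d\,\varepsilon_K+c_2\varepsilon_K^2}\le L_H\mathsf d+\Big(\sqrt{c_2}+\frac{c_2}{2L_H}\Big)\varepsilon_K. \tag{14}
$$
If $\theta=1$, then $G\le B$, and (6) follows.

Suppose instead that $\theta<1$ and
$$
V\le c_3\varepsilon_K/\theta_K=c_3\sigma_K\theta_K. \tag{15}
$$
Since $1/\theta_K\le N\le2/\theta_K$, relations (3) give
$$
\frac VN\le c_3\varepsilon_K,\qquad V\le\frac V\theta\le c_3\sigma_K,\qquad NV\le2c_3\sigma_K,\qquad \frac NK\le2\sigma_K^2\theta_K^2\le2\varepsilon_K .
$$
By (2), each term of (5) after $B$ is at most a constant times $\sigma_K\omega(\sigma_K)=\varepsilon_K$. It therefore suffices to verify (13), and also (15) when $\theta<1$.

**(a)** Condition (13) holds with $c_1=1$. If $\theta<1$, then $\theta=\theta_K(\varepsilon_K+\mathsf d)/\varepsilon_K$. By (4) and (14),
$$
V\le\frac{2sB}{\sqrt{\mu L_H}\,\theta}\le\frac{c_3(\mathsf d+\varepsilon_K)}\theta=\frac{c_3\varepsilon_K}{\theta_K}.
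$$

**(b)** The procedure terminates because $\theta$ eventually equals $1$. Suppose that run $j$ is not the last. Then $\theta=2^j\theta_K$ and $V>\varepsilon_K/\theta_K$. By (4) and (3),
$$
4^j\varepsilon_K^2<\theta^2V^2\le c_4\big(\mathsf d^2+2^j\varepsilon_K^2\big).
$$
Solving this quadratic inequality gives $2^j\le c_4+\sqrt{c_4}\,\mathsf d/\varepsilon_K$. The index $j^*$ of the last run thus satisfies
$$
2^{j^*}\le c_1(1+\mathsf d/\varepsilon_K)
$$
for a suitable $c_1\ge1$. This proves (13) and the bound on the number of runs. The stopping rule gives (15) unless $\theta=1$.

**(c)** Multiply (4) by $K$ and let $K\to\infty$. This gives $\sum_k\|p_k\|^2<\infty$. Hence $p_k$, $q_k$ and $\xi_k$ tend to zero, and (7) gives $g_k\to0$. ∎

### A.5 Proof of Theorem 4.1

**Reduction to smooth minimization.** Let $\Phi\in C^2(\mathbb R^n)$ satisfy
$$
\|\nabla^2\Phi\|\le\tfrac12,\qquad \nabla^2\Phi\text{ has modulus }\omega,\qquad \Phi(0)-\inf\Phi\le\tfrac12. \tag{16}
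$$
Take $\Psi=\frac12\|\cdot\|^2-\Phi$. Then $\mathsf D_\star=\mathrm{Id}-\nabla\Phi$, and Assumptions 3.2 and 3.3 hold with the admissible constants. Moreover,
$$
F_\star(x)=\sup_z\big\{\Phi(z)-\tfrac12\|z-x\|^2\big\}\ge\inf\Phi .
$$
The Hessian bound gives $F_\star(0)\le\Phi(0)+\|\nabla\Phi(0)\|^2$ and $\|\nabla\Phi(0)\|^2\le\Phi(0)-\inf\Phi$. The gap is therefore at most $1$, and the target is admissible. Since $r=\nabla\Phi$, Lemma 3.1(1) gives
$$
\|\nabla F_\star(x)\|\ge\tfrac23\|\nabla\Phi(x)\|. \tag{17}
$$

**(a) The chain.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-\frac18]\cup[\frac18,\frac34]$ and vanishes on $\{0\}\cup[1,\infty)$. Let $\Upsilon(t)=3\int_t^\infty\chi$. Then $\Upsilon\ge0$, $\Upsilon(0)\le3$ and $\Upsilon'(0)=0$, and $\Upsilon''$ and $\Upsilon'''$ are bounded.

Put $m=\lceil1/\theta_K\rceil$ and $J=\lceil(2K+1)/m\rceil$. For $u\in\mathbb R^{Jm}$, set $u_0=1$ and $\lambda_i=u_{im}$ for $0\le i\le J$. Let $\tilde u_j=u_j/\sqrt m$ if $m$ divides $j$, and $\tilde u_j=u_j$ otherwise. Define
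$$
\Gamma(u)=\frac12\sum_{j=1}^{Jm}(\tilde u_j-\tilde u_{j-1})^2+\frac1{m^2}\sum_{i=1}^J\Upsilon(\lambda_i).
$$

We claim that
$$
u_{Jm}=0\quad\Longrightarrow\quad\|\nabla\Gamma(u)\|\ge\frac1{5m^2}. \tag{18}
$$
For $1\le i\le J$, let $\tau^i\in\mathbb R^{Jm}$ be the direction that changes each $\tilde u_j$ at rate $m^{-1/2}(1-|j-im|/m)_+$. Its coordinate $im$ equals $1$. It has at most $2(m-1)$ other nonzero coordinates, each at most $m^{-1/2}$, so $\|\tau^i\|^2\le3$. With the convention $\lambda_{J+1}=\lambda_J$, telescoping gives
$$
m^2\langle\nabla\Gamma(u),\tau^i\rangle=\gamma_i:=2\lambda_i-\lambda_{i-1}-\lambda_{i+1}-3\chi(\lambda_i).
$$

If $\min_i\lambda_i\le-\frac18$, then $\gamma_i\le-3$ at a minimizing index. Otherwise all $\lambda_i$ exceed $-\frac18$. Take the first $i$ with $\lambda_i\le\frac34$, which exists and is positive because $\lambda_J=0$ and $\lambda_0=1$. There are two cases.

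- If $\lambda_i\ge\frac18$, then $\gamma_i\le\frac32-\frac34+\frac18-3<-2$.
- If $\lambda_i<\frac18$, then $\gamma_i\le\frac14-\frac34+\frac18=-\frac38$.

Since $3/(8\sqrt3)>1/5$, this proves (18).

**Scaling.** Let $U$ have $Jm$ orthonormal columns, and put
$$
\Phi(x)=c_0\sigma_K^2\,\Gamma(U^\top x/\sigma_K).
$$
The quadratic part of $\Gamma$ has a constant Hessian of norm at most $4$. Hence, for an absolute constant $c'$, we have $\|\nabla^2\Phi\|\le c_0c'$. Since $m^{-2}\le\omega(\sigma_K)$, inequality (2) also gives
$$
\|\nabla^2\Phi(x)-\nabla^2\Phi(x')\|\le c_0c'\,\omega(\sigma_K)\min\Big\{1,\frac{\|x-x'\|}{\sigma_K}\Big\}\le c_0c'\,\omega(\|x-x'\|).
$$
Furthermore, $\Phi\ge0$. Using $J\le3K/m+1$ and (3),
$$
\Phi(0)\le c_0\sigma_K^2\Big(\frac72+\frac{9K}{m^3}\Big)\le13c_0 .
$$
Thus (16) holds for a small absolute constant $c_0$. Because $m\le2/\theta_K$, (18) gives $\|\nabla\Phi(x)\|\ge c_0\varepsilon_K/20$ whenever $x$ is orthogonal to the last column of $U$.

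**Choice of $U$.** Work in dimension $Jm+2K$. List the method's queries, followed by its outputs, as $\pi_1,\dots,\pi_{2K}$, padding with zeros if necessary. Once $\pi_t$ is known, choose the unit column $U_t$ orthogonal to $\pi_1,\dots,\pi_t$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all the points.

If $u_j=0$ for all $j\ge t$, then $\partial_j\Gamma(u)=0$ for all $j>t$. Therefore $\nabla\Phi(\pi_t)$ depends only on $U_1,\dots,U_t$, and every query can be answered consistently with the final $U$. Since $Jm>2K$, the last column is orthogonal to every output. Inequality (17) completes the proof of (a).

**(b)** On $\mathbb R$, take $\widehat{\mathsf D}(z)=z/L_H$ and $\mathsf D_\pm(z)=z/L_H\pm\mathsf d$. The two objectives are
$$
F_\pm(x)=\frac{L_H}2(x\mp\mathsf d)^2-\frac12x^2 .
$$
Both satisfy the assumptions, with gap $L_H^2\mathsf d^2/(2L_H-2)$. Their derivatives differ by $2L_H\mathsf d$ everywhere. Hence $|F_+'(x)|+|F_-'(x)|\ge2L_H\mathsf d$ for every $x$. Averaging over the list proves (b).

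**(c)** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\epsilon=c_0K^{-1/2}$ and define $\Phi$ by $\Phi'(x)=-\epsilon\chi_0(x-K\epsilon)$.

The gap of $\Phi$ is at most $K\epsilon^2+\epsilon$, and $\Phi''$ and $\Phi'''$ are $O(\epsilon)$. Since $\min\{1,t\}\le\omega(t)$, condition (16) holds for a small absolute $c_0$. PnP-PGD produces $x_k=k\epsilon$ for $k\le K$. By (17), $|F_\star'|\ge2\epsilon/3$ on $[0,K\epsilon]$. ∎

## B Regularity of Structured Denoisers

### B.1 Learned Proximal Networks

Consider the $C^2$ maps whose first and second derivatives are bounded and whose second derivative has modulus a multiple of $\omega$. This class contains affine maps and the coordinatewise activations of Section 3.4. It is closed under sums and concatenation.

It is also closed under composition. In the formula
$$
D^2(H_1\circ H_2)=D^2H_1(H_2)[DH_2,DH_2]+DH_1(H_2)\,D^2H_2,
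$$
every factor is bounded and has modulus a multiple of $\omega$. For the second derivatives, this follows from (2) and the Lipschitz continuity of $H_2$. The first derivatives are bounded and Lipschitz, so it follows from $\min\{1,t\}\le\omega(t)$.

The network $\psi$ therefore belongs to this class. Its convexity gives $\nabla^2\Psi\succeq\alpha I$, so $L_H=1/\alpha$. ∎

### B.2 Proof of Corollary 3.2

Here $0\prec Q\preceq I$ and $z(x)=Qx+\eta A^\top y$. We use the forward–backward envelope [23], which in this case is
$$
E(x)=\tfrac12\|x\|_Q^2-\Psi(z(x))+\tfrac\eta2\|y\|^2 .
$$
The Fenchel–Young inequality and its equality case give
$$
E(x)\le F_\star(x),\qquad F_\star(T(x))=E(x)-\tfrac12\|r(x)\|_Q^2 .
$$
Hence $E(x_0)-\inf E\le\Delta$.

In the $Q$-inner product, $E$ has gradient $r(x)$ and Hessian $I-\nabla^2\Psi(z(x))Q$. This Hessian is bounded above by the identity because $\Psi$ is convex. It has modulus $\rho\omega$ in the $Q$-norm, because $\|Q^{1/2}\|\le1$ and $\|z(x)-z(x')\|\le\|x-x'\|_Q$. Also, $\|\xi_k\|_Q\le d_k$.

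Sections A.2–A.4 therefore apply with $(F_\star,P,\mu,L_H,L,\varrho)$ replaced by $(E,I,1,1,1,\rho)$. This proves the second inequality of the corollary.

For the first, note that $z(x)\in\partial\Psi^*(T(x))$ and $\partial F_\star(u)=\partial\Psi^*(u)-z(u)$. Thus $Qr(x)\in\partial F_\star(T(x))$, and $\|Qr(x)\|\le\|r(x)\|_Q$. ∎

## References

[1] S. V. Venkatakrishnan, C. A. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. GlobalSIP, 2013.

[2] S. Hurault, A. Leclaire, N. Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. ICML, 2022.

[3] Z. Fang, S. Buchanan, J. Sulam. What's in a prior? Learned proximal networks for inverse problems. ICLR, 2024.

[4] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

[5] S. Shoushtari et al. Prior mismatch and adaptation in PnP-ADMM with a nonconvex convergence analysis. ICML, 2024.

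[6] G. Xu, J. Li, J. Tang. A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831.

[7] G. Xu, J. Li, J. Tang. Domain adaptation of mismatched proximal denoiser for plug-and-play image reconstruction. arXiv:2607.14894.

[8] T. Rotaru, P. Patrinos, F. Glineur. Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent. AISTATS, 2025.

[9] S. Mei. Tight stationarity transfer and repeatability for inexact proximal-gradient methods. arXiv:2610.38310.

[10] S. Hurault, A. Chambolle, A. Leclaire, N. Papadakis. Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter. arXiv:2311.01216.

[11] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[12] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.

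[13] N. Marumo, A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. arXiv:2212.06410.

[14] N. Marumo, A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073.

[15] K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv:2406.06100.

[16] K. Ushiyama, S. Sato. A restart-free accelerated algorithm for nonconvex minimization: Continuous- and discrete-time analysis. arXiv:2606.30050.

[17] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[18] M. Renaud, J. Hermant, D. Wei, Y. Sun. Provably accelerated imaging with restarted inertia and score-based image priors. arXiv:2510.07470.

[19] H. Yang, L. Luo, C. J. Li, M. I. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. Preprint, 2023.

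[20] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming, 2014.

[21] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. Mathematical Programming, 2020 and 2021.

[22] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization, 2010.

[23] L. Stella, A. Themelis, P. Patrinos. Forward–backward quasi-Newton methods for nonsmooth optimization problems. Computational Optimization and Applications, 2017.
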